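# The Price of Progressive Abstraction Refinement

Claude

*Autonomous unpublished manuscript*

## Abstract

Progressive abstraction refinement is an approach to anytime planning in which search begins with a coarse state abstraction and splits abstract states as the budget grows. Its appeal is that a single run might be nearly as good, at every budget, as the best abstraction for that budget. But splits are never undone, so distinctions that were useful early must still be paid for later.

This paper determines the worst-case cost of that commitment. In every MDP, one sequence of refinements matches every abstract tree with $n$ leaves using at most $n^4$ leaves. Our main result is that the exponent 4 is optimal. The lower bound holds for a refinement strategy that knows the MDP, may split arbitrarily, and may exceed the target $(p,q)$-consistency error by any constant factor. It also holds for value loss under decision tree splits, and we find the exact exponent for randomized strategies at every confidence level. When error is measured by a metric, we show that relaxing it by a factor of $O((\log\log n)^2)$ brings the exponent arbitrarily close to 1, and that some power of $\log\log n$ is necessary. For approximate bisimulation, no function of $n$ bounds the cost.

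## 1. Introduction

Online planners for Markov decision processes (MDPs) choose actions by building lookahead trees. State abstraction makes these trees smaller by grouping random outcomes together. A coarse abstraction suits a small budget and a fine one suits a large budget, but an anytime planner does not know its budget in advance.

Hostetler, Fern, and Dietterich (2017) address this difficulty with the PARSS algorithm, which starts from the coarsest abstraction and repeatedly splits abstract states. They prove that PARSS has the guarantees of ordinary sparse sampling when run to completion. They leave its progress at intermediate budgets to experiments, and they note that refining without ever merging is what chiefly separates it from competing methods.

We ask whether such a method can adapt to its budget even in principle. The best abstractions of different sizes need not be nested, while those visited by a refinement algorithm must be. A lower bound on the cost of nesting therefore applies to every selection rule and splitting heuristic, including learned ones.

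The table gives the worst-case size that a nested sequence needs in order to match an abstraction of size $n$. Exponents marked as exact are optimal even if size and error may each be exceeded by any constant factor.

| Error measure | Splits | Size needed | Result |
|---|---|---|---|
| $(p,q)$-consistency or $Q^*$-diameter | arbitrary | $n^4$, exact | Theorems 1, 2 |
| Value loss | decision trees | $n^4$, exact | Theorems 1, 3 |
| Value loss | arbitrary | $n^{(1+\sqrt5)/2}$, exact | Proposition 5 |
| Any diameter, relaxed by $O(\alpha^{-2}(\log\log n)^2)$ | arbitrary | at most $n^{1+\alpha}$ | Theorem 6 |
| Approximate bisimulation | arbitrary | unbounded | Theorem 8 |

For comparison, a planner that discards its abstraction and starts again with twice the budget builds at most $4n$ leaves in total (Russell & Zilberstein, 1991). Giving up the ability to merge turns this factor of four into a fourth power.

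The first row is our main result. For a single decision, grouping states by value is a clustering problem, and clusterings can be nested with no increase in size and a constant increase in diameter (Dasgupta & Long, 2005). We show that this fails in deep trees, even with one action and scalar values. An abstract tree remembers *when* each distinction was drawn, and different good abstractions must remember different times.

Section 2 gives definitions. Section 3 establishes the exact exponents. Section 4 shows how a small relaxation avoids the lower bound for metric errors, and Section 5 treats approximate bisimulation. We discuss related work in Section 6 and conclude in Section 7. Longer proofs are in Appendix A.

## 2. Background

We use the history aggregation framework of Hostetler et al. (2017). Throughout, $\log$ has base 2.

### 2.1 Histories and Abstractions

Consider a finite, undiscounted MDP with a start state, horizon $d$, state rewards in $[0,1]$, and action set $\mathcal A_t$ at depth $t$. A *history* is a state-action sequence from the start state whose transitions all have positive probability.

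An *abstraction* $\chi$ is an equivalence relation on histories under which equivalent histories have the same length, the same last action, and equivalent parents. Thus two histories that have been separated stay separated. The classes of $\chi$ form a tree. The *size* $|\chi|$ is its number of leaves, that is, of classes at depth $d$.

We write $\psi\preceq\chi$ if $\psi$ refines $\chi$. The coarsest abstraction $\top$ distinguishes only action sequences, and the finest abstraction $\bot$ distinguishes all histories. The *meet* $\chi\wedge\psi$ is the intersection of the two relations. It is an abstraction, and

$$|\chi\wedge\psi|\le|\chi|\,|\psi|. \tag{1}$$

We study two families: all abstractions, and *decision tree abstractions*. In the latter, states have features, and the successors of each class under each action are partitioned by a decision tree that compares single features with thresholds. Both families contain $\top$. Both are closed under meets, since one decision tree can be attached to every leaf of another.

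### 2.2 Measures of Abstraction Error

We consider four error measures $E(\chi)$.

1. **Value loss** is the optimal value at the root minus the best value of a policy that is constant on the classes of $\chi$. Any policy computed in the abstract tree loses at least this much, whatever weights or samples are used.
2. **Consistency error** is the least $p+q$ for which $\chi$ is $(p,q)$-consistent. This means that every class has an action that is $p$-optimal in all its histories, and that $V^*$ varies by at most $q$ on every class.
3. **Diameter** is the largest distance between equivalent histories under a given pseudometric $\Delta$. The $Q^*$*-diameter* uses $\Delta(h,g)=\max_a|Q^*(h,a)-Q^*(g,a)|$, and the difference in rewards at depth $d$. Bisimulation metrics (Ferns, Panangaden, & Precup, 2004) are another choice.
4. **Bisimulation error** is the least $\varepsilon$ such that equivalent histories have rewards within $\varepsilon$ and, under each action, distributions over next classes within $\varepsilon$ in total variation.

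The first three measures are *monotone*: refinement never increases them.

### 2.3 Refinement Schedules

**Definition 1.** A *schedule* is a sequence $\top=\psi_0\succeq\psi_1\succeq\cdots$ of abstractions from the family under consideration. An abstraction $\psi$ *$(\rho,c)$-matches* $\chi$ if

$$|\psi|\le c\,|\chi|^\rho\qquad\text{and}\qquad E(\psi)\le c\,E(\chi).$$

A random schedule is *$(\rho,c)$-competitive with confidence $\beta$* if, for each $\chi$ in the family, it contains a match for $\chi$ with probability at least $\beta$. The *price of refinement* at confidence $\beta$ is the infimum of the $\rho$ for which, for some $c$, every MDP has such a schedule.

The abstractions visited by PARSS form a random schedule. Our definition also admits schedules designed with full knowledge of the MDP and unlimited computation.

## 3. The Exact Price of Refinement

For $0<\beta\le1$, define

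$$\rho_\beta=\min_{x>1}\frac{x^{1+\beta}}{x-1}=\frac{(1+\beta)^{1+\beta}}{\beta^\beta}. \tag{2}$$

The minimum is attained at $x=1+1/\beta$. The function $\rho_\beta$ is continuous and increasing in $\beta$, with $\rho_{1/2}\approx2.598$ and $\rho_1=4$.

### 3.1 An Upper Bound

The upper bound applies the familiar doubling strategy to the logarithm of the size.

**Theorem 1.** *Let $E$ be monotone, and let the family of abstractions contain $\top$ and be closed under meets. Every MDP has a schedule that is $(\rho_\beta,1)$-competitive with confidence $\beta$. For $\beta=1$ it can be deterministic.*

*Proof.* Let $\chi(b)$ have least error among abstractions of size at most $2^b$, and let it be $\top$ if there are none. Set $x=1+1/\beta$, draw $\xi$ uniformly from $[0,1)$, and put $b_i=x^{i+\xi}$ for $i\in\mathbb Z$. The distinct abstractions among $\psi_i=\bigwedge_{j\le i}\chi(b_j)$ form a schedule.

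Fix $\chi$ and let $u=\log|\chi|$. If $u=0$ then $\chi=\top$. Otherwise take the least $i$ with $b_i\ge u$. Then $b_i=ux^\zeta$ with $\zeta$ uniform on $[0,1)$. Monotonicity gives $E(\psi_i)\le E(\chi)$. Omitting redundant copies of $\top$ from the meet and applying (1),

$$\log|\psi_i|\le\sum_{j\le i}b_j=\frac{x^{1+\zeta}}{x-1}\,u.$$

This is at most $\rho_\beta u$ when $\zeta\le\beta$. For $\beta=1$, any fixed $\xi$ works. □

### 3.2 A Matching Lower Bound for Arbitrary Splits

The schedule above makes no effort to align one abstraction with the next. Our main result shows that, in the worst case, no such effort can improve the exponent.

**Theorem 2.** *Let $0<\beta\le1$ and $1\le\rho<\rho_\beta$. Let $E$ be consistency error or $Q^*$-diameter, and allow all abstractions. For every $c\ge1$ there is an MDP with one action in which no schedule is $(\rho,c)$-competitive with confidence $\beta$. This MDP satisfies $\log\log|\bot|\le Kc^J$, where $K$ and $J$ depend only on $\beta$ and $\rho$.*

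*Proof.* Appendix A.2. □

In the construction, a particle climbs a ladder at random times, and its height determines its value. An accurate abstraction cannot keep both ends of the ladder in one class, so it must separate histories at some edge. It then records the time at which that edge was crossed. The number of possible crossing times grows so fast along the ladder that the last edge crossed dominates the cost.

Edges have $J$ types, and the climb is repeated many times. For each type $j$, an abstraction that cuts only edges of that type records about $k_j$ bits and reaches the $j$th level of accuracy. The bits recorded for one type are almost useless for another. Consequently the bit counts add along a schedule, and the sizes multiply.

### 3.3 Value Loss

The same exponent governs value loss under the decision tree splits used in PARSS.

**Theorem 3.** *Let $0<\beta\le1$, $1\le\rho<\rho_\beta$, and $c\ge1$. There is an MDP of depth 2, with Boolean features and at most two actions, in which no schedule of decision tree abstractions is $(\rho,c)$-competitive with confidence $\beta$ for value loss.*

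*Proof.* Appendix A.3. □

**Corollary 4.** *In the settings of Theorems 2 and 3, the price of refinement at confidence $\beta$ is $\rho_\beta$. For a planner that maintains $m$ separate deterministic schedules and may use a member of any of them, the price is $(1+1/m)(m+1)^{1/m}$.*

*Proof.* The first claim combines Theorems 1–3. The second expression equals $\rho_{1/m}$. It is a lower bound because choosing one of the $m$ schedules at random gives confidence $1/m$. For the upper bound, use the proof of Theorem 1 with $\beta=1/m$ and $\xi=0,1/m,\dots,(m-1)/m$. One of these choices has $\zeta<1/m$. □

With arbitrary splits, value loss has a smaller price, because a good policy needs distinctions only on the histories it visits.

**Proposition 5.** *For value loss and the family of all abstractions, the price of refinement at confidence 1 is $\varphi=(1+\sqrt5)/2$.*

*Proof.* Appendix A.4. □

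## 4. Nearly Free Refinement for Metric Errors

Theorem 2 allows any constant relaxation of the error. We now show that a very slowly growing relaxation changes the answer. Fix $0<\alpha\le1$. Let $r(n)$ be the least positive integer with $(1+\alpha)^{r(n)}\ge\log n$, and put

$$\Lambda(n)=4r(n)+3=O(\alpha^{-1}\log\log n).$$

**Theorem 6.** *Let $E$ be the diameter under any pseudometric, and allow all abstractions. Every MDP has a deterministic schedule that contains, for every $\chi$, an abstraction $\psi$ with*

$$|\psi|\le|\chi|^{1+\alpha}\qquad\text{and}\qquad E(\psi)\le\Lambda(|\chi|)^2E(\chi).$$

With $|\mathcal A|$ actions and stochastic branching factor $B$, we have $|\chi|\le(|\mathcal A|B)^d$, so $\Lambda$ grows only logarithmically with the depth. Conversely, the last sentence of Theorem 2 shows that achieving any exponent below 4 requires a relaxation of at least a positive power of $\log\log n$.

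The proof builds the schedule from fine to coarse using the following lemma.

**Lemma 7.** *Suppose $\chi$ and $\psi$ both have diameter at most $\varepsilon>0$. There is an abstraction $\psi'\succeq\psi$ with $|\psi'|\le|\chi|^{1+\alpha}$ and diameter at most $\Lambda(|\chi|)\varepsilon$.*

*Proof.* Appendix A.5. □

*Proof of Theorem 6.* Let $\chi_0=\top$, and write $\varepsilon_i=E(\chi_i)$. While $\varepsilon_i>0$, let $\chi_{i+1}$ be a smallest abstraction satisfying

$$\Lambda(|\chi_{i+1}|)\,E(\chi_{i+1})\le\varepsilon_i. \tag{3}$$

One exists because $E(\bot)=0$. The errors strictly decrease, so $\varepsilon_m=0$ for some $m$.

Set $\psi_m=\chi_m$. For $i=m-1,\dots,1$, apply Lemma 7 to $\chi_i$ and $\psi_{i+1}$ with $\varepsilon=\varepsilon_i$. This gives $\psi_i\succeq\psi_{i+1}$ with

$$|\psi_i|\le|\chi_i|^{1+\alpha},\qquad E(\psi_i)\le\Lambda(|\chi_i|)\varepsilon_i\le\varepsilon_{i-1}.$$

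The last inequality permits the next application. Finally, set $\psi_0=\top$.

Given $\chi$, let $i$ be least with $\varepsilon_i\le\Lambda(|\chi|)E(\chi)$. If $i=0$, then $\top$ suffices. Otherwise $\chi$ satisfied (3) when $\chi_i$ was chosen, so $|\chi_i|\le|\chi|$. Hence $|\psi_i|\le|\chi|^{1+\alpha}$ and $E(\psi_i)\le\Lambda(|\chi|)\varepsilon_i\le\Lambda(|\chi|)^2E(\chi)$. □

## 5. Approximate Bisimulation

The coarsest exact bisimulation can be computed by splitting alone (Givan, Dean, & Greig, 2003). One might therefore expect approximate bisimulations to be especially easy to nest. However, bisimulation error is not monotone: splitting the successors of a class can reveal differences among its members. As a result, even two levels of accuracy can be incompatible.

**Theorem 8.** *Let $E$ be bisimulation error. For every $c\ge1$ and every function $f:\mathbb N\to\mathbb N$, there is an MDP of depth 2 with one action, and abstractions $\chi_1,\chi_2$, such that no schedule contains abstractions $\psi_1,\psi_2$ satisfying*

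$$|\psi_i|\le f(|\chi_i|)\quad\text{and}\quad E(\psi_i)\le cE(\chi_i)\qquad(i=1,2).$$

*Proof.* Appendix A.6. □

## 6. Related Work

Splitting abstract states is the basis of the G algorithm (Chapman & Kaelbling, 1991), Parti-Game (Moore & Atkeson, 1995), and UTree (McCallum, 1996), as well as PARSS. Other planners recompute their abstractions or permit merging (Jiang, Singh, & Lewis, 2014; Anand, Noothigattu, Mausam, & Singla, 2016; Guan, Maity, & Tsiotras, 2026). Rosas (2026) adapts the resolution of an abstraction using rate-distortion theory. Jiang, Kulesza, and Singh (2015) study selection among given nested abstractions. Our question is how much is lost by requiring the candidates to be nested. Our error measures follow Dean, Givan, and Leach (1997), Li, Walsh, and Littman (2006), and Hostetler et al. (2017).

The closest mathematical precedent is the work of Chrobak, Kenyon, Noga, and Young (2008), who reduce the construction of nested sets of facilities to *online bidding*. Sizes add in their setting, and the optimal overhead is a factor of 4. We use the same problem on the scale of log-sizes. Doubling with a random offset is standard, and the constants in (2) have appeared before, in scheduling contract algorithms on several processors (Bernstein, Perkins, Zilberstein, & Finkelstein, 2002) and in fractional search (Kupavskii & Welzl, 2018). Our contribution to the lower bounds is the construction of MDPs in which every refinement strategy must behave like a bidder.

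In metric clustering, nesting costs only a constant factor in error (Dasgupta & Long, 2005; Lin, Nagarajan, Rajaraman, & Williamson, 2010). Arutyunova and Röglin (2022) give the optimal constants for radius and diameter. Tree abstractions must be nested in both accuracy and time, and Theorem 2 shows that the second requirement changes the answer. Theorem 6 uses the fine-to-coarse strategy of Lin et al., and Lemma 7 adapts the region-growing argument of Seymour (1995).

Information theory asks a related question about successive refinement of descriptions. Some sources cannot be refined without loss (Equitz & Cover, 1991), although the loss is small for squared error (Lastras & Berger, 2001). In supervised learning, Mansour and McAllester (2002) showed that merging improves the guarantees for greedy decision tree growth. Our lower bounds apply to all growth rules.

## 7. Summary and Future Work

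We determined the worst-case cost of never merging abstract states. It is a fourth power for $(p,q)$-consistency, for $Q^*$-diameter, and for value loss with decision trees. It is unbounded for approximate bisimulation. For metric errors it nearly disappears under a relaxation polynomial in $\log\log n$. Better splitting heuristics cannot remove these costs, so a planner that must compete with the best abstraction at every budget has to merge, restart, or accept a relaxation such as that of Theorem 6.

These results concern the size and error of complete abstract trees. They do not account for pruning or for the benefit of replanning, and the hard instances are very large. They therefore do not conflict with the good empirical performance of PARSS. Our upper bounds also assume access to optimal abstractions. Obtaining Theorem 6 with a sample-based algorithm, and finding the exact power of $\log\log n$ that it needs, remain open.

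## Appendix A. Proofs

### A.1 A Lemma on Online Bidding

A *bid sequence* is a finite sequence $0<b_1<b_2<\cdots$ with partial sums $S_i$. For $u>0$, let $\operatorname{pay}(u)=S_i$, where $b_i$ is the first bid that is at least $u$. If there is no such bid, let $\operatorname{pay}(u)=\infty$.

**Lemma 9.** *Let $1\le\rho<\rho_\beta$. There are $\eta\in(0,\beta)$ and positive integers $r_1<\dots<r_J$ such that, for every $N>0$, no random bid sequence satisfies*

$$\Pr\big[\operatorname{pay}(Nr_j)\le\rho Nr_j\big]\ge\beta-\eta\qquad\text{for all }j=1,\dots,J.$$

*Proof.* Choose $\eta=1/m$, with $m$ an integer, so small that $\gamma=\beta-2\eta>0$ and $\rho(1+\eta)\le\rho_\gamma$. Choose $J$ so that $U=(1+\eta)^J$ satisfies $\eta\ln U>3$. Put $r_j=m^J(1+\eta)^j$ for $0\le j\le J$, and rescale so that $Nr_0=1$.

Fix a bid sequence. Call $u\in[1,U]$ *covered* if $\operatorname{pay}(u)\le\rho_\gamma u$. We bound the measure of the covered set under $du/u$. Delete all bids below 1, and then all bids with $S_i>\rho_\gamma U$. Neither step uncovers a point.

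The points covered through bid $i$ lie in $[S_i/\rho_\gamma,\,b_i]$. For $i=1$, this interval has measure $\ln\rho_\gamma$. For $i\ge2$, put $x=S_i/S_{i-1}$. By (2),

$$\rho_\gamma b_i/S_i=\rho_\gamma(1-1/x)\le x^\gamma,$$

so the interval has measure at most $\gamma\ln(S_i/S_{i-1})$. These terms telescope. The covered set thus has measure at most

$$\ln\rho_\gamma+\gamma\ln(\rho_\gamma U)\le\gamma\ln U+3.$$

If $\operatorname{pay}(Nr_j)\le\rho Nr_j$, then all of $[Nr_{j-1},Nr_j]$ is covered. A random sequence as in the statement would therefore cover expected measure at least $(\beta-\eta)\ln U>\gamma\ln U+3$, a contradiction. □

### A.2 Proof of Theorem 2

Choose $\rho'\in(\rho,\rho_\beta)$, and take $\eta$ and $r_1,\dots,r_J$ from Lemma 9 applied to $\rho'$. Let $g\ge2$ be an integer, chosen below as a function of $\beta$ and $\rho$ only. Define

$$\kappa=\lfloor c\rfloor+1,\qquad L=J\kappa^J,\qquad t_x=L(g+1)^x,\qquad T_x=2^{t_x}\quad(1\le x\le L).$$

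Put $N=gt_L$ and $k_j=Nr_j$. Since $\log(L+1)\le L$, summing a geometric series gives

$$\log(L+1)+\sum_{y=1}^{x-1}t_y\le t_x/g. \tag{4}$$

**One round.** A ladder has positions $0,\dots,L$, and edge $x$ joins $x-1$ to $x$. A *word* is a tuple $w=(i_1,\dots,i_x)$ with $0\le x\le L$ and $1\le i_y\le T_y$. A round lasts $T_1\cdots T_L$ steps, labeled by the words of length $L$ in lexicographic order. The *block* of $w$ is the interval of steps whose labels begin with $w$.

The word $(i_1,\dots,i_x)$ describes the motion of a particle. It starts at 0 and, for each $y\le x$, crosses edge $y$ at the first step of the block of $(i_1,\dots,i_y)$. It makes no other moves, so it ends the round at position $x$. The motions of $w$ and its child $(w,i)$ agree until the block of $(w,i)$ begins.

**The MDP.** Each round draws a word independently and uniformly. The state is the list of positions seen so far, so the word is revealed only through the motion.

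Counters $C_1,\dots,C_J$ start at zero. Level $j$ is *complete* when $C_j\ge k_j$. The *phase* $\ell$ of a round is one more than the largest level complete at its start, or 1 if there is none. In phase $\ell$, the edges are assigned the *types* $\ell,\dots,J$ cyclically, and a history $h$ at position $x$ has height

$$v(h)=\kappa^{1-\ell}\,x/L.$$

If a round ends at position $x\ge1$ and edge $x$ has type $j$, then $t_x$ is added to $C_j$. Play stops when a round ends at position 0 or level $J$ is complete. Only incomplete counters are increased, so play lasts at most $\sum_ik_i$ rounds, and at all times

$$C_i\le k_i+t_L\le(1+1/g)k_i. \tag{5}$$

Pad all histories to a common length $d$ with states of height 0, and give the root height 0.

Set $R(h)=\frac12\big(1+v(h)-\mathbb E[v(h')\mid h]\big)$ before depth $d$, where $h'$ is the next history, and $R(h)=v(h)/2$ at depth $d$. These rewards lie in $[0,1]$, and $V^*(h)=(v(h)+d-t)/2$ at depth $t$. Since there is one action, both error measures equal half the largest range of $v$ on a class.

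There are at most $2^{2t_L}$ words and at most $Jr_Jgt_L$ rounds. Hence $\log\log|\bot|=O(L)=O(c^J)$, with constants depending only on $\beta$ and $\rho$.

**Small accurate abstractions.** Define $\chi_j$ as follows. During a round in phase at most $j$, it splits at every step by the number of type-$j$ edges crossed in that round. At the last step it also splits by position. It makes no other splits.

In phases up to $j$, all histories in a class have the same counters, and their positions differ by less than $J$. Their heights therefore differ by at most $J/L=\kappa^{-J}$. In later phases and in the padding, all heights lie in $[0,\kappa^{-j}]$. Thus $v$ has range at most $\kappa^{-j}$ on every class of $\chi_j$.

Consider a class at the start of a round in phase at most $j$. Let $m(x)$ count its descendant classes at the end of the round with position $x$. Such a class is determined by $(i_1,\dots,i_y)$, where $y\le x$ is the last type-$j$ edge crossed, or 0 if there is none. So $m(0)=1$, and for $x\ge1$, (4) gives

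$$\log\big((L+1)m(x)\big)\le t_x\,\mathbb 1[\text{edge }x\text{ has type }j]+t_x/g.$$

A sum of $L+1$ terms is at most $L+1$ times its largest term. By induction on rounds, $|\chi_j|$ is therefore at most the largest product of the factors $(L+1)m(x)$ along a play. Position 0 ends at most one round. Using (5), $k_i\le r_Jk_j$, and $L\le k_j/g$,

$$\log|\chi_j|\le\Big(1+\frac1g\Big)k_j+\frac2g\sum_ik_i+L\le\Big(1+\frac{2+2Jr_J}{g}\Big)k_j.$$

We also have $\log c\le L\le k_j/g$ and $k_j\ge g$. We can therefore fix $g$, independently of $c$, so that

$$\log\big(c\,|\chi_j|^\rho/\eta\big)\le\rho'k_j\qquad\text{for all }j. \tag{6}$$

**Every accurate abstraction records a crossing time.**

**Lemma 10.** *Let $h$ end just before a round in phase $\ell$. Suppose $v$ has range less than $\kappa^{1-\ell}$ on every class of $\psi$. Then there are $x\ge1$ and a word $w$ of length $x-1$ such that the extensions of $h$ by $(w,1),\dots,(w,T_x)$ are pairwise inequivalent under $\psi$.*

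*Proof.* Call $(w,i)$ *attached* if its history is equivalent to that of $w$ at the last step of the block of $(w,i)$. The two are then equivalent at all earlier steps as well.

Suppose every word of length less than $L$ has an attached child. Following attached children from the empty word gives $w_0,\dots,w_L$, whose blocks are nested. At the single step in the block of $w_L$, all their histories are equivalent. But $w_0$ is then at position 0 and $w_L$ is at position $L$, contrary to the hypothesis.

So some word $w$ of length less than $L$ has no attached child. For $i<i'$, the history of $(w,i')$ equals that of $w$ through the end of the block of $(w,i)$. It is thus separated from the history of $(w,i)$ at that step, and it stays separated. □

**From schedules to bids.** Suppose a schedule is $(\rho,c)$-competitive with confidence $\beta$, and condition on its realization. Let $G$ be the set of $j$ for which it contains a match $\psi_j$ for $\chi_j$. On every class of $\psi_j$, the range of $v$ is at most $c\kappa^{-j}<\kappa^{1-j}$. Hence Lemma 10 applies to $\psi_j$ in all phases up to $j$.

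Generate a random history as follows. In phase $\ell$, take the coarsest of the abstractions $\psi_j$ with $j\in G$ and $j\ge\ell$, and stop if there are none. Apply Lemma 10 to it, and follow one of the resulting $T_x$ extensions uniformly at random. Whenever a level $i$ becomes complete, bid $k_i$. These bids are increasing.

Fix $j\in G$, and truncate this process when the phase first exceeds $j$. Each possible truncated history has probability $2^{-\sum_iC_i}$, where the counters are read at truncation, and it satisfies $\operatorname{pay}(k_j)\le\sum_iC_i$.

Two different truncated histories first diverge in a round of phase at most $j$. They are separated by the abstraction used in that round, and hence by $\psi_j$, which refines it. They therefore extend to different leaves of $\psi_j$. It follows that

$$\mathbb E\,2^{\operatorname{pay}(k_j)}\le\#\{\text{truncated histories}\}\le|\psi_j|\le c\,|\chi_j|^\rho.$$

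By Markov's inequality and (6), $\operatorname{pay}(k_j)\le\rho'k_j$ with conditional probability at least $1-\eta$. Since $\Pr[j\in G]\ge\beta$, the unconditional probability is at least $\beta-\eta$ for every $j$. This contradicts Lemma 9. □

### A.3 Proof of Theorem 3

This proof and the next use a guessing game. Fix integers $0=k_0<k_1<\dots<k_J$ and $\theta\in(0,1)$. Put $\varepsilon_j=\frac12(\theta/c)^j$ for $j<J$ and $\varepsilon_J=0$, so that $c\varepsilon_j\le\theta\varepsilon_{j-1}$. Let $X_0,\dots,X_J$ be independent, with $X_j$ uniform on $\{0,1\}^{k_j}$. A *guess of level $j$* names a string in $\{0,1\}^{k_j}$. It costs $\varepsilon_j$ if the string equals $X_j$, and 1 otherwise.

**Lemma 11.** *Let $G\subseteq\{1,\dots,J\}$. Suppose we have nested partitions of the sample space indexed by $j\in G$, in any order, where partition $j$ has $n_j$ cells. Suppose $Y_j$ is a guess that is constant on these cells and has expected cost at most $c\varepsilon_j$. Then there is a random bid sequence with values in $\{k_1,\dots,k_J\}$ such that, for each $j\in G$,*

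$$\Pr\big[\operatorname{pay}(k_j)\le\log n_j+J+\log(1/\theta)\big]\ge1-2\theta.$$

*Proof.* List the guesses from the coarsest partition to the finest. Bid $k_i$ whenever a guess of level $i\ge1$ is correct and $k_i$ exceeds all earlier bids.

For a fixed list $y$ of at most $J$ guesses, let $\Sigma(X,y)$ be the sum of $k_i$ over the distinct levels $i$ at which $y$ has a correct guess. Any given subset of the guesses is entirely correct with probability at most $2^{-s}$, where $s$ is the sum of $k_i$ over its distinct levels. Summing over subsets gives $\mathbb E\,2^{\Sigma(X,y)}\le2^J$.

Let $Y$ be the random list of guesses up to and including $Y_j$. Because the partitions are nested, $Y$ takes at most $n_j$ values. Thus $\mathbb E\,2^{\Sigma(X,Y)}\le n_j2^J$, and $\Sigma(X,Y)\le\log n_j+J+\log(1/\theta)$ except with probability $\theta$.

Unless $Y_j$ is correct and has level at least $j$, it costs at least $\varepsilon_{j-1}$. This failure also has probability at most $\theta$. When it does not occur, $\operatorname{pay}(k_j)\le\Sigma(X,Y)$. □

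To prove the theorem, choose $\rho'\in(\rho,\rho_\beta)$ and apply Lemma 9 to $\rho'$. Use the game with $k_j=Nr_j$ and $\theta=\eta/2$.

Let $W_J$ be a uniform bit. For $j=J-1,\dots,1$, obtain $W_j$ by flipping $W_{j+1}$ independently, with the flip probability chosen so that $\Pr[W_j\ne W_J]=\varepsilon_j$. These bits are independent of the $X_j$.

The root has one action, which leads to a state consisting of $J$ groups of features. Group $j$ contains $X_j$ and one more bit, chosen so that the group has parity $W_j$. The agent then chooses a bit and receives reward 1 if it equals $W_J$. All other rewards are zero, and the optimal value is 1.

A depth-1 class of a decision tree abstraction fixes some of the features. Given $W_1,\dots,W_J$, the groups are independent and any proper subset of a group is uniform. Only completely fixed groups therefore carry information about $W_J$. Since the $W_j$ form a Markov chain, only the highest such group matters. If it is group $i$, with $i=0$ when there is none, the best action in the class errs with probability $\varepsilon_i$. The class also determines a correct guess of level $i$. So every decision tree abstraction yields a guess, constant on its depth-1 classes, whose expected cost equals its value loss.

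The abstraction $\chi_j$ that reads only group $j$ has size $2^{k_j+2}$ and loss $\varepsilon_j$. Given a competitive schedule, condition on its realization and apply Lemma 11 to its matches for the $\chi_j$. These satisfy $\log n_j\le\log c+\rho(k_j+2)$. For large $N$, we obtain $\Pr[\operatorname{pay}(k_j)\le\rho'k_j]\ge\beta-\eta$ for all $j$, contradicting Lemma 9. □

### A.4 Proof of Proposition 5

**Upper bound.** Let $m=|\top|=\prod_t|\mathcal A_t|$, and fix a deterministic optimal policy. Label each history by the first time it deviated from this policy and the action prescribed then. If it has not deviated, label it by the currently prescribed action, if any. Grouping histories by action sequence and label gives an abstraction $\chi^*$ with zero loss. It has at most $1+\sum_t(|\mathcal A_t|-1)\le m$ leaves per action sequence, so $|\chi\wedge\chi^*|\le m|\chi|$ for every $\chi$.

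Let $\chi_1$ have least loss among abstractions of size at most $m^\varphi$, and use the schedule $\top,\ \chi_1,\ \chi_1\wedge\chi^*$. Every $\chi$ has $|\chi|\ge m$. If $|\chi|\le m^\varphi$, then $\chi_1$ is a $(\varphi,1)$-match for it. Otherwise the last member is a match, since its size is at most $m^{\varphi+1}=(m^\varphi)^\varphi$.

**Lower bound.** Fix $c$ and $1\le\rho<\varphi$. Use the guessing game with $k_j=jN$ and $\theta=1/(4J)$, and write $k=k_J$. The single root action draws $X$. The next action is a guess, with reward one minus its cost. The number $A$ of guesses lies between $2^k$ and $2^{k+1}$.

The abstraction that distinguishes only $X_j$ has size $A2^{k_j}$ and loss at most $\varepsilon_j$. A match for it with $n_j$ classes at depth 1 satisfies $An_j\le c(A2^{k_j})^\rho$. If one schedule matches all $J$ of these abstractions, Lemma 11 and a union bound give a single bid sequence with

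$$k+\operatorname{pay}(k_j)\le\rho(k+k_j)+C_0\qquad\text{for all }j,$$

where $C_0$ does not depend on $N$. Take $N\ge C_0$.

The last bid must be $k$. Let $bk$ be the preceding bid and $b'k$ the one before that, with missing bids taken as zero. Apply the inequality at $k_j=bk+N$ and at $k_j=b'k+N$, and divide by $k$:

$$2+b+b'\le\rho(1+b)+3/J,\qquad 1+b+b'\le\rho(1+b')+3/J.$$

The first inequality gives $1+b'\le(\rho-1)(1+b)+3/J$. Substituting into the second gives $1+b\le\rho(\rho-1)(1+b)+9/J$. Since $\rho(\rho-1)<1$, this is false for large $J$. □

### A.5 Proof of Lemma 7

Write $n=|\chi|$ and $r=r(n)$. For a set $G$ of histories with a common action sequence, say that a leaf of $\chi$ is *reachable from* $G$ if it contains an extension of a member of $G$. Let $w(G)$ be the number of such leaves.

**One split.** Suppose $G$ is a union of $\psi$-classes and has diameter greater than $(4r+3)\varepsilon$. We claim that it can be divided into nonempty unions of $\psi$-classes $G^-$ and $G^+$ with

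$$w(G^-)^{1+\alpha}+w(G^+)^{1+\alpha}\le w(G)^{1+\alpha}. \tag{7}$$

Choose $h_0,h_1\in G$ with $\Delta(h_0,h_1)>(4r+3)\varepsilon$. For each $\psi$-class $H\subseteq G$, let $z(H)=\min_{h\in H}\Delta(h_0,h)$. For $0\le i\le2r+1$, let $G_i^-$ be the union of the classes with $z(H)\le2i\varepsilon$, and let $G_i^+$ be the rest of $G$. These sets contain $h_0$ and $h_1$, respectively. Put

$$a_i=w(G_i^-)/w(G),\qquad b_i=w(G_i^+)/w(G).$$

Both lie in $[1/n,1]$.

If one leaf of $\chi$ is reachable from two classes $H$ and $H'$, then they contain $\chi$-equivalent histories. Both abstractions have diameter at most $\varepsilon$, so $|z(H)-z(H')|\le2\varepsilon$. No leaf is therefore reachable from both $G_{i-1}^-$ and $G_i^+$, and

$$a_{i-1}+b_i\le1\qquad(1\le i\le2r+1). \tag{8}$$

Suppose (7) fails for every $i$. Then by (8),

$$a_i^{1+\alpha}>1-b_i\ge a_{i-1}\quad(i\ge1),\qquad b_i^{1+\alpha}>1-a_i\ge b_{i+1}\quad(i\le2r).$$

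Iterate the first inequality $r$ times from $a_0$, and the second $r$ times from $b_{2r+1}$. Both $a_r$ and $b_{r+1}$ then exceed $n^{-(1+\alpha)^{-r}}\ge1/2$. This contradicts (8) and proves the claim.

**The construction.** Build $\psi'$ from the root downward. Given one of its classes $G$ and an action $a$, let $Ga$ be the set of one-step extensions of $G$ under $a$. It is a union of $\psi$-classes. Split it repeatedly using (7) until every piece has diameter at most $\Lambda(n)\varepsilon$, and make these pieces classes of $\psi'$. The result is an abstraction with $\psi'\succeq\psi$.

Different actions reach disjoint sets of leaves, so $\sum_aw(Ga)^{1+\alpha}\le w(G)^{1+\alpha}$. Together with (7), this shows that the sum of $w^{1+\alpha}$ over the classes at a given depth never increases with depth. It equals $n^{1+\alpha}$ at the root, and every leaf contributes at least 1. Hence $|\psi'|\le n^{1+\alpha}$. □

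### A.6 Proof of Theorem 8

Choose integers $m$, $N$, $N'$ and a real $\delta$ with

$$m\ge2c+2,\qquad N>f(m)^{3m},\qquad N'>\big(f(m)f(n_2)\big)^{3m},\qquad 0<\delta<\frac1{12cmN},$$

where $n_2=N^{m-1}(m+2)$.

**The MDP.** The $3m$ terminal states are the pairs $(i,r)$ with $1\le i\le m$ and $r\in\{i-1,i,i+1\}$. State $(i,r)$ has reward $r\delta$, and all other rewards are zero. Let $\Gamma_N=\{l/(6mN):1\le l\le N\}$. The root leads uniformly to a state $(y,z)\in\Gamma_N^{m-1}\times\Gamma_{N'}^{m-1}$.

To obtain the successor distribution of $(y,z)$, start from the uniform distribution on terminal states. For each $i<m$:

- move mass $y_i$ from $(i,i)$ to $(i,i+1)$;
- move mass $z_i$ from $(i,i+1)$ to $(i,i)$, and mass $z_i$ from $(i+1,i)$ to $(i+1,i+1)$.

All probabilities remain positive. The first coordinate of the terminal state is always uniform, and the distribution of the second depends only on $y$.

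Let $\chi_1$ merge all depth-1 states and distinguish leaves by the first coordinate. It has size $m$ and error $2\delta$. Let $\chi_2$ distinguish depth-1 states by $y$ and their successors by the second coordinate. It has size $n_2$ and error zero.

**No schedule matches both.** Suppose $\psi_1$ and $\psi_2$ are as in the theorem. We may assume $\psi_2\preceq\psi_1$, since otherwise $\psi_2$ can serve in both roles.

The *signature* of a depth-1 state under an abstraction is the list of classes of its $3m$ extensions. States with the same signature are equivalent. Some set $Z$ of depth-1 states with a common $\psi_1$-signature has density at least $f(m)^{-3m}>1/N$.

This signature separates $(1,1)$ from $(m,m)$, because their rewards differ by more than $2c\delta$. It therefore separates two consecutive members of

$$(1,1),\ (1,2),\ (2,2),\ (2,3),\ \dots,\ (m,m).$$

Suppose it separates $(i,i)$ from $(i,i+1)$. By its density, $Z$ contains two states that differ only in $y_i$. Their distributions over next classes differ in total variation by at least $1/(6mN)>2c\delta$, contradicting the bound on $E(\psi_1)$.

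Otherwise it separates some $(i,i+1)$ from $(i+1,i+1)$. A subset of $Z$ with a common $\psi_2$-signature has density greater than $1/N'$, so it contains two states that differ only in $z_i$. Under this signature, the class of $(i,i+1)$ excludes $(i+1,i+1)$, because $\psi_2\preceq\psi_1$. It also excludes $(i,i)$ and $(i+1,i)$, because their rewards are different and $E(\psi_2)=0$. The two states therefore give this class different probabilities, contradicting $E(\psi_2)=0$. □
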